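# A pathwise proof of oracle and minimax optimality for the self informative limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inverse Gaussian sequence space model, iterating the posterior of a hierarchical sieve prior leads to a projection estimator whose dimension minimises a penalised contrast. Loizeau states that this estimator attains the oracle and minimax rates, both in risk and in probability. We derive the upper bounds from one deterministic inequality, proved by summation by parts, and one Chernoff bound that involves neither the parameter nor the noise level. The selected dimension is never localised. As a result, no balance between bias and variance and no logarithmic growth condition is needed. The same argument covers any finite number of iterations.

## List of notations

| Symbol | Meaning |
|---|---|
| $\Lambda_j=\lambda_j^{-2}$ | noise amplification at frequency $j$ |
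| $V_m=\sum_{j\le m}\Lambda_j$ | $n$ times the variance of the projection estimator |
| $S_m=\sum_{j\le m}\Lambda_j\xi_j^2$, $\ \chi_m=\sum_{j\le m}\xi_j^2$ | weighted and unweighted noise energy |
| $\mathfrak b_m=\sum_{j>m}(\theta_j^\circ)^2$ | squared bias |
| $\Phi_n^m=\mathfrak b_m\vee (V_m/n)$ | rate at dimension $m$ |
| $G_n=\max\{m\le n:\Lambda_m\le n\Lambda_1\}$ | largest admissible dimension |

# Chapter 1. Introduction

## 1.1 Statistical model

We observe
$$Y_j=\lambda_j\theta_j^\circ+n^{-1/2}\xi_j,\qquad j\ge1,$$
where $\theta^\circ\in\ell^2$ is unknown, the $\lambda_j\neq0$ are known, and the $\xi_j$ are independent standard normal variables. The following assumption is in force throughout.

**Assumption 1.1.1 (Mild ill-posedness).** The sequence $(\Lambda_j)$ is non-decreasing, and there is $L\ge1$ such that $m\Lambda_m\le LV_m$ for all $m$.

It holds for every monotone sequence with $|\lambda_j|\asymp j^{-a}$, $a\ge0$.

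In Loizeau (draft), the references to the hypotheses are printed as "??". We read the symbols $L$, $\kappa^\circ$, $\kappa^\star$ and the rates according to Johannes et al. (2016), on which that text is modelled. There $\kappa^\circ,\kappa^\star\in(0,1]$ measure the balance between bias and variance at the optimal dimension. Our proofs do not use them. Section 2.4 shows that the condition on $L$ is necessary for our oracle inequality.

## 1.2 Frequentist approach

The projection estimator $\overline\theta^m=(\mathbb 1_{j\le m}Y_j/\lambda_j)_j$ has loss
$$\|\overline\theta^m-\theta^\circ\|^2=S_m/n+\mathfrak b_m. \tag{1}$$
The oracle rate is $\Phi_n^\circ=\min_{m\ge1}\Phi_n^m$, and $m_n^\circ$ is the smallest minimiser.

Let $\mathfrak a$ be a positive non-increasing sequence with $\mathfrak a_1=1$ and limit $0$, and let $\Theta_{\mathfrak a}(r)=\{\theta:\sum_j\theta_j^2/\mathfrak a_j\le r\}$. The minimax rate on this ellipsoid is $\Psi_n^\star=\min_{m\geq 1}(\mathfrak a_m\vee V_m/n)$, with smallest minimiser $m_n^\star$; see Johannes et al. (2016).

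Both rates tend to $0$, because their upper limits are at most $\mathfrak b_m$ and $\mathfrak a_m$ respectively, for every $m$. It follows that $m_n^\star\to\infty$. Likewise $m_n^\circ\to\infty$ if $\theta^\circ$ has infinitely many non-zero coordinates.

## 1.3 Bayesian approach

For $1\le\eta<\infty$ put $\rho_j=(1+\Lambda_j/(n\eta))^{-1}$ and $\sigma_j=1-\rho_j$. After $\eta$ iterations, the hierarchical posterior of Loizeau (draft, Section 2.4.2) draws a dimension $M\in\{1,\dots,G_n\}$ with
$$\mathbb P(M=k\mid Y)\propto\exp\Big[\frac\eta2\sum_{j\le k}(\rho_j\,nY_j^2-3)\Big].$$
It then draws
$$\boldsymbol\theta_j^M=\big(\rho_jY_j/\lambda_j+\sqrt{\sigma_j}\,\zeta_j\big)\mathbb 1_{j\le M},$$
where the $\zeta_j$ are independent standard normal variables, independent of $(Y,M)$.

Define
$$F_k=\sum_{j\le k}(nY_j^2-3),\qquad \widehat m=\underset{1\le k\le G_n}{\arg\max}\,F_k .$$
The maximiser is almost surely unique, since $F_k-F_l$ has a continuous law for $k\ne l$. As $\eta\to\infty$ we have $\rho_j\to1$ and $\sigma_j\to0$, so the posterior converges to the point mass at $\overline\theta^{\widehat m}$.

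This estimator is the *self informative limit*, and the point mass is the *self informative Bayes carrier*. The expected mass that the carrier gives to a set is therefore the probability that $\overline\theta^{\widehat m}$ lies in that set.

## 1.4 Existing results

The optimality of the limit and of the carrier is stated in Theorems 2.4.1–2.4.4 of Loizeau (draft). Their proofs are not printed there. The announced method is that of Johannes et al. (2016), which uses tail bounds for non-central $\chi^2$ variables to confine the dimension between two deterministic thresholds. The statements accordingly involve $\kappa^\circ$, $\kappa^\star$, and conditions comparing $\log G_n$ with the optimal dimension.

Several works bound the $\ell^2$-loss of related rules that select the dimension in the image space.

- Chernousova and Golubev (2014) treat the closest rule, with penalty constant $2$ in place of $3$, and obtain minimax rates on ellipsoids. As described by Li and Werner (2017), their proof uses optional stopping of martingales.
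- Li and Werner (2017) extend this to ordered filters by means of Kneip's deviation inequality.
- Blanchard et al. (2018) study early stopping, and pass from the weak to the strong norm by comparing balanced oracles.
- Jahn and Kirilin (2025) prove an oracle inequality in probability for generalised cross-validation. They first bound the selected index by a multiple of the weak oracle on a good event.

Two of our ingredients come from this literature. The treatment of a too small dimension is standard, and appears for instance in Jahn and Kirilin (2025). Dominating the noise by the supremum of a weighted random walk with negative drift is the idea behind the risk hull of Cavalier and Golubev (2006).

The simplification lies in the treatment of a too large dimension. Summation by parts inserts the weights $\Lambda_j$ directly into the inequalities that define $\widehat m$. This replaces the localisation, the weak oracle and the non-central tail bounds. We make no claim about the other selection rules listed above.

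# Chapter 2. Optimality of penalised contrast model selection

Section 2.1 proves the two lemmas on which the argument rests. Section 2.2 deduces oracle and minimax optimality, which completes the proof of the main result. The last two sections are complements: Section 2.3 treats finitely many iterations, and Section 2.4 examines the hypotheses.

## 2.1 Proof strategy: a pathwise oracle inequality

Define
$$W=\sup_{k\ge0}\,(5S_k-6V_k)\ \ge 0 .$$
This variable depends on neither $n$ nor $\theta^\circ$.

**Lemma 2.1.1 (Pathwise inequality).** For every realisation of the noise and every $1\le m\le G_n$,
$$n\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le4n\mathfrak b_m+\Lambda_m(6m+2\chi_m)+W .$$

**Proof 2.1.1 (Proof of Lemma 2.1.1).** Write $Z_j=\sqrt n\,Y_j=\mu_j+\xi_j$, so that $\Lambda_j\mu_j^2=n(\theta_j^\circ)^2$.

Suppose that $\widehat m\le m$. Then $F_m\le F_{\widehat m}$ gives $\sum_{\widehat m<j\le m}Z_j^2\le3m$. Since $\mu_j^2\le2Z_j^2+2\xi_j^2$,
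$$S_{\widehat m}+n\mathfrak b_{\widehat m}\le\Lambda_m\Big(\chi_{\widehat m}+\sum_{\widehat m<j\le m}\mu_j^2\Big)+n\mathfrak b_m\le\Lambda_m(6m+2\chi_m)+n\mathfrak b_m .$$

Suppose that $\widehat m>m$. For $k>m$, summation by parts gives
$$\sum_{m<j\le k}\Lambda_j(F_j-F_{j-1})=\Lambda_{m+1}(F_k-F_m)+\sum_{m<j<k}(\Lambda_{j+1}-\Lambda_j)(F_k-F_j). \tag{2}$$
At $k=\widehat m$ every term on the right is non-negative. As $F_j-F_{j-1}\le2\mu_j^2+2\xi_j^2-3$, we obtain
$$3V_{\widehat m}\le3V_m+2n(\mathfrak b_m-\mathfrak b_{\widehat m})+2S_{\widehat m}.$$
Inserting this into $5S_{\widehat m}\le6V_{\widehat m}+W$ yields
$$S_{\widehat m}+4n\mathfrak b_{\widehat m}\le4n\mathfrak b_m+6V_m+W .$$
Since $V_m\le m\Lambda_m$, the claim follows from (1) in both cases. □

**Lemma 2.1.2 (Integrability of the remainder).** The series $\Sigma=\sum_{k\ge1}\Lambda_ke^{-k/(200L)}$ converges, and $\mathbb EW\le100\,\Sigma$.

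**Proof 2.1.2 (Proof of Lemma 2.1.2).** We have $1-L/k\le V_{k-1}/V_k\le1$, so $\sum_kV_ke^{-k/(200L)}$ converges by the ratio test. It dominates $\Sigma$.

For $0\le u\le1/100$, the inequality $-\log(1-x)\le x+x^2$ on $[0,1/2]$ gives
$$\log\mathbb E\,e^{u(5\xi_1^2-6)}=-6u-\tfrac12\log(1-10u)\le-u+50u^2\le-u/2 .$$
Take $t=1/(100\Lambda_k)$ and apply this with $u=t\Lambda_j$ for each $j\le k$. Since $x_+\le e^{tx}/t$,
$$\mathbb E(5S_k-6V_k)_+\le t^{-1}e^{-tV_k/2}\le100\,\Lambda_ke^{-k/(200L)} .$$
Summing over $k$ completes the proof. □

By definition, $\mathfrak b_m\le\Phi_n^m$ and $V_m\le n\Phi_n^m$. Hence, for $1\le m\le G_n$, Lemma 2.1.1 gives
$$\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le R_m\,\Phi_n^m,\qquad R_m:=4+L\Big(6+\frac{2\chi_m}m\Big)+\frac W{V_m}. \tag{3}$$
The variables $R_m$ depend on neither $n$ nor $\theta^\circ$. By Lemma 2.1.2 and the law of large numbers,
$$\mathbb ER_m\le C:=12L+100\,\Sigma/\Lambda_1,\qquad\lim_{m\to\infty}\mathbb P(R_m\le13L)=1. \tag{4}$$

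## 2.2 First application: the self informative limit

**Theorem 2.2.1 (Oracle optimality).** Let $\theta^\circ\in\ell^2$, and let $C$ be the constant in (4), which depends only on $\lambda$ and $L$.

(i) Whenever $m_n^\circ\le G_n$, and in particular for all large $n$,
$$\mathbb E\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le C\,\Phi_n^\circ .$$
For the remaining $n$, the bound holds with $C(1\vee\|\theta^\circ\|^2/\Lambda_1)$ in place of $C$.

(ii) If $m_n^\circ\to\infty$, then
$$\lim_{n\to\infty}\mathbb P\Big(\tfrac12\Phi_n^\circ\le\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le13L\,\Phi_n^\circ\Big)=1 .$$

**Proof 2.2.1 (Proof of Theorem 2.2.1).** If $m>G_n$, then $m>n$ or $\Lambda_m>n\Lambda_1$. In either case
$$V_m/n>\Lambda_1,\qquad\text{and hence}\qquad\Phi_n^1\le(1\vee\|\theta^\circ\|^2/\Lambda_1)\,V_m/n. \tag{5}$$
Since $\Phi_n^\circ\to0$, this shows that $m_n^\circ\le G_n$ for large $n$.

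If $m_n^\circ\le G_n$, apply (3) and (4) with $m=m_n^\circ$. Otherwise apply them with $m=1$, and use (5) at $m_n^\circ$. This proves (i) and the upper bound in (ii).

For the lower bound, let $l$ be the least index with $V_l/n\ge\Phi_n^\circ$. Then $l\ge m_n^\circ$.

- For $k<l$ we have $V_k/n<\Phi_n^\circ\le\Phi_n^k$, so $\mathfrak b_k\ge\Phi_n^\circ$.
- For $k\ge l$ we have $S_k/n\ge(S_l/V_l)\Phi_n^\circ$.

By (1), every projection estimator thus has loss at least $(1\wedge S_l/V_l)\Phi_n^\circ$. The ratio $S_l/V_l$ has mean $1$ and variance at most $2\Lambda_l/V_l\le2L/l$. By Chebyshev's inequality it is below $1/2$ with probability at most $8L/m_n^\circ$. □

**Theorem 2.2.2 (Minimax optimality).**

(i) For every $n$,
$$\sup_{\theta^\circ\in\Theta_{\mathfrak a}(r)}\mathbb E\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le C\,(1\vee r\vee r/\Lambda_1)\,\Psi_n^\star .$$

(ii) We have
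$$\lim_{n\to\infty}\ \inf_{\theta^\circ\in\Theta_{\mathfrak a}(r)}\mathbb P\Big(\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le13L(1\vee r)\,\Psi_n^\star\Big)=1 .$$

**Proof 2.2.2 (Proof of Theorem 2.2.2).** On $\Theta_{\mathfrak a}(r)$ we have $\|\theta^\circ\|^2\le r$ and $\mathfrak b_m\le r\mathfrak a_m$, so $\Phi_n^{m_n^\star}\le(1\vee r)\Psi_n^\star$.

If $m_n^\star\le G_n$, which holds for large $n$ by (5), apply (3) and (4) with $m=m_n^\star$ and recall that $m_n^\star\to\infty$. Otherwise take $m=1$, and use (5) at $m_n^\star$. □

**Remark 2.2.1 (Correspondence with Loizeau's statements).**

- His Theorem 2.4.1 is Theorem 2.2.1(i). He does not specify the range of $n$; see Remark 2.4.1.
- His Theorem 2.4.2 follows from Theorem 2.2.1(ii), since his constant satisfies $K^\circ\ge144L$. Any finite bound on $\limsup\log(G_n)/m_n^\circ$ forces $m_n^\circ\to\infty$, because $G_n\to\infty$.
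- His Theorem 2.4.3 is Theorem 2.2.2(i). The supremum is over the ellipsoid, as the sentence following his statement indicates.
- Both parts of his Theorem 2.4.4 follow from Theorem 2.2.2(ii). His constant is $K^\star=9L(1\vee L^\circ)D^\star\Lambda_{D^\star}$, where $D^\star\ge2$ and we read $L^\circ$ as the radius $r$. Being proportional to $\Lambda$, it presupposes a scale for $\lambda$. Under the usual normalisation $|\lambda_1|\le1$, it is at least $18L(1\vee r)$.

## 2.3 Second application: finitely many iterations

In this section $\mathbb P$ is the joint law of the data and of the posterior draw of Section 1.3. Probabilities are therefore expected posterior masses.

**Theorem 2.3.1 (Contraction of the iterated posterior).** Let $K=100L(1\vee\Lambda_1)$. The following limits hold as $n\to\infty$, uniformly in $\eta\in[1,\infty)$.

(i) If $m_n^\circ\to\infty$, then $\mathbb P\big(\tfrac12\Phi_n^\circ\le\|\boldsymbol\theta^M-\theta^\circ\|^2\le K\Phi_n^\circ\big)\to1$.

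(ii) $\inf_{\theta^\circ\in\Theta_{\mathfrak a}(r)}\mathbb P\big(\|\boldsymbol\theta^M-\theta^\circ\|^2\le K(1\vee r)\Psi_n^\star\big)\to1$.

This contains Corollaries 2.4.3 and 2.4.4 of Loizeau (draft). There $D^\circ,D^\star\ge5$, so his constants are at least $K$ and $K(1\vee r)$.

**Proof 2.3.1 (Proof of Theorem 2.3.1).** We use $\sigma_j\le1\wedge(\Lambda_j/n)$, and $(1+\Lambda_1)^{-1}\le\rho_j\le1$ for $j\le G_n$.

*The dimension $M$ is nearly a maximiser.* Redefine $F_k=\sum_{j\le k}(\rho_jZ_j^2-3)$, and put
$$\Delta_k=\max_{1\le i\le G_n}F_i-F_k,\qquad U=(\Lambda_M\Delta_M-V_M/10)_+ .$$
Since $\mathbb P(M=k\mid Y)\le e^{-\Delta_k/2}$ and $x_+\le2\Lambda_ke^{x/(2\Lambda_k)}$,
$$\mathbb EU\le\sum_k2\Lambda_ke^{-V_k/(20\Lambda_k)}\le2\Sigma .$$

*Upper bounds.* Fix $m\le G_n$. If $M>m$, the right side of (2) at $k=M$ is at least $-\Lambda_M\Delta_M$, because its coefficients are non-negative and sum to $\Lambda_M$. Thus $3V_M\le3V_m+2n\mathfrak b_m+2S_M+V_M/10+U$. Together with $5S_M\le6V_M+W$, this gives
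$$V_M\le6V_m+4n\mathfrak b_m+W+2U. \tag{6}$$
If $M<m$, then $\sum_{M<j\le m}\rho_jZ_j^2\le3(m-M)+\Delta_M\le3m+U/\Lambda_1$. Therefore
$$n\mathfrak b_M\le n\mathfrak b_m+2\Lambda_m\big[(1+\Lambda_1)(3m+U/\Lambda_1)+\chi_m\big]. \tag{7}$$
Each of (6) and (7) is trivial for the other values of $M$.

For $j\le M$, the error $\boldsymbol\theta_j^M-\theta_j^\circ$ equals
$$e_j:=\rho_j\xi_j/(\sqrt n\lambda_j)+\sqrt{\sigma_j}\,\zeta_j-\sigma_j\theta_j^\circ .$$
Let $W'$ be defined as $W$, with $\zeta$ in place of $\xi$. Bound $e_j^2$ by three times the sum of the three squares, and split $\sum_j\sigma_j^2(\theta_j^\circ)^2$ at $m$. This gives
$$n\|\boldsymbol\theta^M-\theta^\circ\|^2\le n\mathfrak b_M+\tfrac35(12V_M+W+W')+3\Lambda_m\|\theta^\circ\|^2+3n\mathfrak b_m .$$
Inserting (6) and (7), we find
$$\|\boldsymbol\theta^M-\theta^\circ\|^2\le(76+8L+6L\Lambda_1+\delta_m)\,\Phi_n^m,$$
where
$$\delta_m=2L\Big|\frac{\chi_m}m-1\Big|+\frac Lm\Big(2(1+\Lambda_1^{-1})U+3\|\theta^\circ\|^2\Big)+\frac{8W+W'+15U}{V_m}.$$
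We have $76+8L+6L\Lambda_1\le0.9K$. Moreover $\mathbb E\delta_m=O(m^{-1/2})$, uniformly in $n$, in $\eta$, and in $\theta^\circ$ over bounded sets. Markov's inequality with $m=m_n^\circ$ or $m=m_n^\star$ gives both upper bounds.

*Lower bound.* Take $l\ge m_n^\circ$ as in Proof 2.2.1. The same two cases show that the loss is at least $\Phi_n^\circ\wedge Q$, where $Q=\sum_{j\le l}e_j^2$.

Since $V_{l-1}/n<\Phi_n^\circ\to0$ and $V_l/V_{l-1}\to1$, we have $\Lambda_l/n\to0$. So for large $n$, $\rho_j^2\ge3/4$ for all $j\le l$ and all $\eta$. Hence $\mathbb EQ\ge\frac34V_l/n\ge\frac34\Phi_n^\circ$.

The $e_j$, $j\le l$, are independent Gaussian variables with variances at most $2\Lambda_l/n$. A Gaussian variable $e$ satisfies $\operatorname{Var}(e^2)\le4\operatorname{Var}(e)\,\mathbb Ee^2$. Therefore
$$\frac{\operatorname{Var}Q}{(\mathbb EQ)^2}\le\frac{8\Lambda_l}{n\,\mathbb EQ}\le\frac{11L}l\to0,$$
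and Chebyshev's inequality gives $\mathbb P(Q<\Phi_n^\circ/2)\to0$. □

## 2.4 On the hypotheses

**Remark 2.4.1 (Small values of $n$).** No constant in Theorem 2.2.1(i) can serve all pairs $(n,\theta^\circ)$. Fix $n$ and let the coordinate $\theta^\circ_{G_n+1}$ tend to infinity. The loss diverges because $\widehat m\le G_n$, while $\Phi_n^\circ\le\Phi_n^{G_n+1}$ stays bounded. One must therefore either restrict $n$ or let the constant depend on $\theta^\circ$. The theorem provides both versions.

**Remark 2.4.2 (The condition on $L$ is necessary).** Assume only that $(\Lambda_j)$ is non-decreasing. Given $m\ge2$, choose $n$ with $G_n\ge m$. Let $\theta^\circ$ have a single non-zero coordinate, with $(\theta_m^\circ)^2=m\Lambda_m/(4n)$. Then $m_n^\circ\le m\le G_n$ and $\Phi_n^\circ\le V_m/n$.

If $\widehat m=k\ge m$, comparison with dimension $1$ gives $3(k-1)\le k/2+2\chi_k$. By the strong law of large numbers, the probability that this holds for some $k\ge m$ tends to $0$ as $m\to\infty$. The risk is thus at least
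$$\big(\tfrac14-o(1)\big)\,\frac{m\Lambda_m}{V_m}\,\Phi_n^\circ .$$
So, for monotone $(\Lambda_j)$, the first bound of Theorem 2.2.1(i) holds with some constant if and only if $\sup_m m\Lambda_m/V_m<\infty$.

**Remark 2.4.3 (Monotonicity up to a constant).** Suppose only that $w_j=\max_{i\le j}\Lambda_i$ satisfies $w_j\le c\Lambda_j$ and $jw_j\le LV_j$. Use $w_j$ in place of $\Lambda_j$ in $G_n$, $S$, $V$, $W$ and (2). Then (1) becomes an upper bound, and $n(\theta_j^\circ)^2\le w_j\mu_j^2\le cn(\theta_j^\circ)^2$. Lemma 2.1.1 holds with $4c$ in place of $4$, and Lemma 2.1.2 is unchanged. The upper bounds of Section 2.2 follow, with constants that also depend on $c$.
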